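\documentclass[journal]{IEEEtran}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\soc}{\mathrm{soc}}

\title{\LARGE \bf
The Price of Second Order Cone Programming in Tube-based Robust Model Predictive Control with Structured Uncertainties
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the worst-case loss of robustness when the semidefinite program of an ellipsoidal tube model predictive controller is replaced by a polynomial-size second order cone program (SOCP). The plant is linear, has $n$ states, and is subject to norm-bounded uncertainty with full, non-repeated blocks. The reference controller is a homothetic tube that bounds each uncertainty channel over the cross-section and optimizes its centers and multipliers online.
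We construct a polynomial-size SOCP that matches its feasible region and guaranteed cost, for every horizon, once the uncertainty is divided by $2n^{1/4}$.
We then prove that the exponent is optimal. There are plants, with polynomially many inputs and scalar uncertain parameters, on which every safe SOCP of size $m$ that is affine in the measured state needs a factor $\Omega(n^{1/4}/\log^4(mn))$.
This bound is unconditional, allows unlimited offline computation, and holds whether or not the SOCP uses tubes.
\end{abstract}

\section{INTRODUCTION}

Robust model predictive control (MPC) seeks inputs that respect the constraints and bound the cost for every plant in an uncertainty set. Its exact form is the closed-loop min-max problem of Scokaert and Mayne \cite{scokaert}, which is too large to solve online in general. For norm-bounded multiplicative uncertainty, the classical approximations of Kothare et al.\ \cite{kothare} and L\"ofberg \cite{lofberg} solve a semidefinite program (SDP) at each sampling instant.

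Tube MPC encloses the predicted states in a sequence of simple sets. Homothetic tubes \cite{rakovic} translate and scale one cross-section. Rakovi\'c and Cheng \cite{cheng} applied them to polytopic uncertainty by enumerating its vertices. Parsi et al.\ \cite{parsi} used ellipsoidal cross-sections and optimized the S-procedure multipliers online, which gives an SDP. Massera, Terra and Wolf \cite{massera} fixed the multipliers offline and obtained a second order cone program (SOCP), whose lower computational cost is a main motivation of their work. SOCP approximations of robust conic constraints have been proposed for the same reason in optimization \cite{bertsimas}.

This raises a basic question. Is the conservatism of such SOCPs an artifact of their design, or is it forced by the problem class? On the SDP side, Ben-Tal, Nemirovski and Roos \cite{bnr} showed that a single worst-case norm constraint is approximated within a factor $\pi/2$ in the size of the uncertainty. We know of no corresponding characterization of what an SOCP can achieve.

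Limits on convex formulations have been studied since Yannakakis \cite{yannakakis}. Braun et al.\ \cite{braun} and Braverman and Moitra \cite{braverman} proved that certain spectrahedra have no small approximate linear formulation. Fawzi \cite{fawzi} proved this for the semidefinite cone, and Song and Parrilo \cite{song} extended his result to formulations with small semidefinite blocks. These results do not directly cover robust MPC. Here the uncertainty acts in finitely many directions, which the designer knows in advance. Only their magnitudes and the nominal prediction change online.

In this paper, we answer the question in terms of the state dimension $n$. We measure conservatism by the factor $\kappa$ by which the uncertainty must be reduced for an SOCP to match the semidefinite tube of Section \ref{sec_tubes}. There are three results:
\begin{enumerate}
\item A polynomial-size SOCP achieves $\kappa=2n^{1/4}$ for every plant, cross-section, tube gain and horizon (Theorem \ref{the_upper}).
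\item On an explicit plant with $O(n^6)$ inputs and scalar uncertain parameters, every safe SOCP of size $m$ that is affine in the measured state has $\kappa=\Omega(n^{1/4}/\log^4(mn))$. This holds for the cost at every horizon, and for the feasible region at horizon one (Theorem \ref{the_lower}).
\item For one-step problems with a positive definite terminal cost and no terminal constraint, the optimal exponent is also $1/4$ against the exact min-max problem (Corollary \ref{cor_exact} and Remark \ref{rem_consequences}).
\end{enumerate}
Thus, in the one-step problem, an SDP loses a constant factor while every polynomial-size SOCP can lose $n^{1/4-o(1)}$. The lower bound also covers linear and convex quadratic programs, and SDPs with blocks of bounded order. Its main new tool is a positivity estimate for products of functions on a torus (Lemma \ref{lem_positive}).

The paper proceeds as follows: Section \ref{sec_prelim} defines the problem and the formulations; Section \ref{sec_upper} constructs the SOCP; Section \ref{sec_positive} proves the positivity estimate; Section \ref{sec_lower} derives the lower bound; and Section \ref{sec_conclusion} concludes.

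\section{PRELIMINARY RESULTS}
\label{sec_prelim}

We study the uncertain system
\begin{equation}
\begin{aligned}
x_{k+1}&=Ax_k+B^uu_k+\textstyle\sum_{i=1}^s B_iw_{k,i}\\
w_{k,i}&=\Delta_{k,i}(C_{y,i}x_k+D_{y,i}u_k),\quad \|\Delta_{k,i}\|\le\rho
\end{aligned}
\label{eq_system}
\end{equation}
where $x_k\in\Re^n$, $u_k\in\Re^{n_u}$ and $B_i\ne0$. The blocks $\Delta_{k,i}$ are arbitrary real matrices, chosen independently for each $k$ and $i$. We call $\rho$ the \emph{uncertainty level}, and write $n_q$ for the total number of rows of the $C_{y,i}$.

Vector norms are Euclidean and matrix norms are spectral unless stated otherwise. We set $0^2/0=0$, and $a^2/0=\infty$ for $a\ne0$. The letter $C$ without a subscript is an absolute constant that may change between occurrences.

\subsection{Min-Max Robust Model Predictive Control}

The constraints are $H_xx_k+H_uu_k\le g$ for $k<N$, with $n_h$ rows, and $\|E_Nx_N\|\le1$. The choice $E_N=0$ removes the terminal constraint. The cost of a trajectory is
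\begin{equation}
\mathcal J=\|C_Nx_N\|^2+\sum_{k=0}^{N-1}\|C_cx_k+D_cu_k\|^2
\end{equation}
if it satisfies the constraints, and $\mathcal J=\infty$ otherwise.

\begin{definition}
The closed-loop min-max cost at level $\rho$ with first input $u_0$ is
\begin{equation}
J^*_\rho(x_0,u_0)=\sup_{\Delta_0}\inf_{u_1}\sup_{\Delta_1}\cdots\inf_{u_{N-1}}\sup_{\Delta_{N-1}}\mathcal J,
\end{equation}
and $J^*_\rho(x_0)=\inf_{u_0}J^*_\rho(x_0,u_0)$.
\end{definition}

\subsection{Convex Formulations}

\begin{definition}
\label{def_formulation}
A \emph{formulation} of size $m$ and width $d$ is a set
\begin{equation}
\mathbb F=\{\pi=(x_0,u_0,J,\xi)\mid L_j(\pi)\in\mathbb C_j,\ j=1,\dots,m\}
\end{equation}
where $\xi$ is a vector of auxiliary variables, each $L_j$ is an affine map into $\Re^d$, and each $\mathbb C_j$ is convex. Its value $J_{\mathbb F}(x_0)$ is the infimum of $J$ over the points of $\mathbb F$ with initial state $x_0$. It is \emph{safe at level $\rho$} if $J\ge J^*_\rho(x_0,u_0)$ at all of its points.
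\end{definition}

The maps and sets may depend on the plant, the horizon and the level in any way. The measured state enters affinely, as in multi-parametric programming.

A second order cone splits into three-dimensional ones. Hence a linear program, a jointly convex quadratic program or an SOCP is a formulation of width $3$, with size proportional to the total dimension of its conic form. This includes the SOCP of \cite{massera}. An SDP with blocks of order at most $k$ has width $k(k+1)/2$.

The next lemma is a version of the factorization theorems of \cite{yannakakis,gouveia}.

\begin{lemma}
\label{lem_factor}
Let $\mathbb F$ be a nonempty formulation, and let $\ell$ be affine and nonnegative on $\mathbb F$. Then $\ell=\sum_{j=1}^m\ell_j\circ L_j$, where each $\ell_j$ is affine and nonnegative on $L_j(\mathbb F)$.

\begin{proof}
Replacing $\mathbb C_j$ by $L_j(\mathbb F)$ does not change $\mathbb F$. A relative interior point of $\mathbb F$ is then mapped into the relative interior of every $\mathbb C_j$ \cite[Thm.~6.6]{rockafellar}. Minimize $\ell(\pi)$ subject to $L_j(\pi)=q_j$, with $q_j\in\mathbb C_j$. By \cite[Thm.~28.2]{rockafellar}, there are multipliers $\lambda_j$ such that
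\[
\ell(\pi)+\textstyle\sum_j\lambda_j^T(q_j-L_j(\pi))\ge0
\]
for all $\pi$ and all $q_j\in\mathbb C_j$. Thus $\ell-\sum_j\lambda_j^TL_j$ is a constant $\ell_0$. The numbers $\mu_j=\inf_{q\in\mathbb C_j}\lambda_j^Tq$ are finite, and $\ell_0+\sum_j\mu_j\ge0$. Take $\ell_j(q)=\lambda_j^Tq-\mu_j$, and add $\ell_0+\sum_j\mu_j$ to $\ell_1$.
\end{proof}
\end{lemma}

\subsection{Semidefinite Homothetic Tubes}
\label{sec_tubes}

Fix an ellipsoidal cross-section and a gain $K$, and let $\bar A=A-B^uK$. After a change of coordinates, the cross-section is the unit ball and $\bar A\bar A^T$ is diagonal. The tube and its policy are
\begin{equation}
\|x_k-z_k\|\le\alpha_k,\qquad u_k=\nu_k-K(x_k-z_k).
\label{eq_policy}
\end{equation}
As in \cite{massera}, a variable $\sigma_{k,i}$ bounds the $i$-th uncertainty channel over the cross-section. The tube is propagated by the standard condition for a ball to contain a sum of ellipsoids \cite{boyd}.

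\begin{definition}
\label{def_sdp}
The cone $\mathbb K^{\sdp}$ consists of the tuples $(c,\alpha,\sigma,\beta)$, with $\alpha,\sigma_i,\beta\ge0$, for which there are $\theta,\tau_i,\gamma\ge0$ such that
\begin{gather}
H=\beta I-\theta\bar A\bar A^T-\textstyle\sum_i\tau_iB_iB_i^T
\label{eq_H}\\
\gamma+\alpha^2/\theta+\textstyle\sum_i\sigma_i^2/\tau_i\le\beta
\label{eq_budget}\\
\begin{bmatrix}\gamma&c^T\\c&H\end{bmatrix}\succeq0.
\label{eq_lmi}
\end{gather}
\end{definition}

Let $\mathcal R_\Theta(q,\alpha)=\max_{\|e\|\le\alpha}\|q+\Theta e\|$. Suppose that $\Theta\ne0$ and, after a rotation, $\Theta\Theta^T=\diag(\vartheta_j)$. By the S-lemma, $\mathcal R_\Theta(q,\alpha)\le\beta$ holds if and only if some $\theta\ge0$ satisfies $\theta\vartheta_j\le\beta$ for all $j$ and
\[
\alpha^2/\theta+\textstyle\sum_jq_j^2/(\beta-\theta\vartheta_j)\le\beta .
\]
These are second order cone constraints, and so is the case $\Theta=0$.

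For a cone $\mathbb K$, the \emph{tube program} at level $\rho$ minimizes $J\ge\sum_{k=0}^N\gamma_k^2$ subject to
\begin{equation}
\begin{aligned}
&\|x_0-z_0\|\le\alpha_0,\quad u_0=\nu_0-K(x_0-z_0)\\
&(Az_k+B^u\nu_k-z_{k+1},\,\alpha_k,\,\rho\sigma_k,\,\alpha_{k+1})\in\mathbb K\\
&\sigma_{k,i}\ge\mathcal R_{C_{y,i}-D_{y,i}K}(C_{y,i}z_k+D_{y,i}\nu_k,\alpha_k)\\
&\gamma_k\ge\mathcal R_{C_c-D_cK}(C_cz_k+D_c\nu_k,\alpha_k)\\
&(H_xz_k+H_u\nu_k)_j+\|(H_x-H_uK)_j\|\alpha_k\le g_j\\
&\gamma_N\ge\mathcal R_{C_N}(z_N,\alpha_N),\quad\mathcal R_{E_N}(z_N,\alpha_N)\le1
\end{aligned}
\label{eq_program}
\end{equation}
for all $k<N$, $i$ and $j$. We write $J^{\sdp}_\rho(x_0)$ for its value when $\mathbb K=\mathbb K^{\sdp}$. The value is $\infty$ when the program is infeasible, so inequalities between values also compare feasible regions.

\begin{lemma}
\label{lem_safe}
If $\mathbb K\subseteq\mathbb K^{\sdp}$, then \eqref{eq_program} is safe at level $\rho$.

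\begin{proof}
Let $(c,\alpha,\sigma,\beta)\in\mathbb K^{\sdp}$ and $\|\eta\|=1$. By \eqref{eq_lmi}, $2\eta^Tc\le\gamma+\eta^TH\eta$. The arithmetic-geometric mean inequality and \eqref{eq_H}--\eqref{eq_budget} give
\begin{multline*}
2\Big(\eta^Tc+\alpha\|\bar A^T\eta\|+\sum_i\sigma_i\|B_i^T\eta\|\Big)\\
\le\gamma+\beta+\alpha^2/\theta+\sum_i\sigma_i^2/\tau_i\le2\beta.
\end{multline*}
Hence $\|c+\bar Ae+\sum_iB_iw_i\|\le\beta$ whenever $\|e\|\le\alpha$ and $\|w_i\|\le\sigma_i$. By induction, the policy \eqref{eq_policy} keeps the state in the tube. The remaining lines of \eqref{eq_program} enforce the constraints and bound the cost over the tube.
\end{proof}
\end{lemma}

\begin{remark}
Taking $c=0$, $\theta=\beta/a_\alpha$ and $\tau_i=\beta/a_{\sigma_i}$, with constants chosen offline, gives the recursion $\beta^2\ge a_\alpha\alpha^2+\sum_ia_{\sigma_i}\sigma_i^2$ of \cite{massera}. Its loss is not bounded by any function of $n$. For $n=1$ and $B_i=1$, the condition $H\succeq0$ forces some $a_{\sigma_i}\ge s$. A unit disturbance in that channel then requires $\beta\ge\sqrt s$ instead of $\beta\ge1$.
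\end{remark}

\section{SECOND ORDER CONE TUBES}
\label{sec_upper}

In this section, we remove the matrix inequality \eqref{eq_lmi} while keeping the multipliers as online variables. We combine scaled diagonal dominance \cite{ahmadi} with the conic representation of matrix-fractional functions \cite{lobo}. The latter needs a finite list of rank-one matrices that is fixed offline. We show that a short list suffices, however badly the data are scaled.

\subsection{A Finite Set of Generators}

Let $g_{ij}$ be the norm of the $j$-th row of $B_i$, and let $\mathbf e_j$ be the coordinate vectors. The set $\mathcal V$ consists of all $\mathbf e_j$ and all vectors
\begin{equation}
\sqrt\xi\,\mathbf e_j\pm\mathbf e_k/\sqrt\xi,\qquad\xi=2^lg_{ij}/g_{ik},
\label{eq_generators}
\end{equation}
where $j<k$, $g_{ij}g_{ik}>0$, and $l$ is an integer with $|l|\le\lceil\frac12\log_2n\rceil$. It has $O(n^2s\log2n)$ elements.

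\begin{lemma}
\label{lem_generators}
Let $T=\sum_i\tau_iB_iB_i^T$ with $\tau_i\ge0$, and let $D=\diag(d_j)\succeq T$. Then $4\sqrt n\,D-T$ is a nonnegative combination of the matrices $vv^T$, $v\in\mathcal V$.

\begin{proof}
If $d_j=0$, then row $j$ of $T$ vanishes, so we discard that index. The matrix $D^{-1/2}TD^{-1/2}$ has norm at most one. Its rows therefore have $\ell_1$ norm at most $\sqrt n$, that is,
\begin{equation}
\textstyle\sum_k|T_{jk}|\sqrt{d_j/d_k}\le\sqrt n\,d_j.
\label{eq_rows}
\end{equation}
Since $|T_{jk}|\le\sum_i\tau_ig_{ij}g_{ik}$, we can write $|T_{jk}|=\sum_i\lambda_{ijk}$ with $0\le\lambda_{ijk}=\lambda_{ikj}\le\tau_ig_{ij}g_{ik}$.

For $j<k$ and $\lambda_{ijk}>0$, let $\xi_{ijk}$ be the value in \eqref{eq_generators} nearest to $\sqrt{d_j/d_k}$ on a logarithmic scale. Set $\xi_{ikj}=1/\xi_{ijk}$. For either order of the indices, $\xi_{ijk}$ exceeds its target by at most a factor $\sqrt2$, or else it is the smallest available value. Thus
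\begin{equation}
\xi_{ijk}\le\sqrt{2d_j/d_k}+g_{ij}/(\sqrt n\,g_{ik}).
\label{eq_clip}
\end{equation}
Subtract from $4\sqrt nD-T$ the matrices $\lambda_{ijk}vv^T$, for $j<k$, where
\[
v=\sqrt{\xi_{ijk}}\,\mathbf e_j-\operatorname{sign}(T_{jk})\,\mathbf e_k/\sqrt{\xi_{ijk}}.
\]
The remainder is diagonal. By \eqref{eq_rows} and \eqref{eq_clip}, its $j$-th entry is at least
\[
4\sqrt n\,d_j-T_{jj}-\sqrt{2n}\,d_j-\sqrt n\,T_{jj}.
\]
This is nonnegative because $T_{jj}\le d_j$.
\end{proof}
\end{lemma}

\subsection{The Controller}

Define $\mathbb K^{\soc}$ as in Definition \ref{def_sdp}, with \eqref{eq_lmi} replaced by the existence of $\lambda_v\ge0$ and $\mu_v\in\Re$ such that
\begin{equation}
H=\sum_{v\in\mathcal V}\lambda_vvv^T,\quad c=\sum_{v\in\mathcal V}\mu_vv,\quad\gamma\ge\sum_{v\in\mathcal V}\frac{\mu_v^2}{\lambda_v}.
\label{eq_soc}
\end{equation}
Let $J^{\soc}_\rho$ be the value of \eqref{eq_program} with this cone.

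\begin{theorem}
\label{the_upper}
For every system \eqref{eq_system}, cross-section, gain $K$, horizon $N$ and level $\rho$, the program \eqref{eq_program} with $\mathbb K=\mathbb K^{\soc}$ is an SOCP of size
\[
O\big(N(n^2s\log2n+n_u+n_q+n_h)\big).
\]
It is safe at level $\rho$. With $\kappa=2n^{1/4}$, every $x_0$ satisfies
\begin{equation}
J^*_\rho(x_0)\le J^{\sdp}_\rho(x_0)\le J^{\soc}_\rho(x_0)\le J^{\sdp}_{\kappa\rho}(x_0).
\end{equation}

\begin{proof}
The size follows by counting, since $C_c$, $C_N$ and $E_N$ can be taken to have at most $n+n_u$ rows.

Condition \eqref{eq_soc} implies $2\eta^Tc\le\gamma+\eta^TH\eta$ for all $\eta$, and hence \eqref{eq_lmi}. So $\mathbb K^{\soc}\subseteq\mathbb K^{\sdp}$. Lemma \ref{lem_safe} gives safety and the first two inequalities.

For the last one, let $(c,\alpha,\kappa\sigma,\beta)\in\mathbb K^{\sdp}$ with multipliers $\theta,\tau,\gamma$. The matrix $D=\beta I-\theta\bar A\bar A^T$ is diagonal, and $D\succeq T=\sum_i\tau_iB_iB_i^T$. The multipliers $\theta,\tau/\kappa^2,\gamma$ satisfy \eqref{eq_budget} for $(c,\alpha,\sigma,\beta)$. Their matrix is $H'=D-T/\kappa^2\succeq D-T$, so \eqref{eq_lmi} holds for $H'$. Thus $c=H'\eta$ for some $\eta$ with $\eta^TH'\eta\le\gamma$.

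Lemma \ref{lem_generators} gives $H'=\sum_v\lambda_vvv^T$ with $\lambda_v\ge0$. The choice $\mu_v=\lambda_vv^T\eta$ satisfies \eqref{eq_soc}. Hence $(c,\alpha,\sigma,\beta)\in\mathbb K^{\soc}$. Every tube feasible for the SDP at level $\kappa\rho$ is therefore feasible for the SOCP at level $\rho$, with the same cost.
\end{proof}
\end{theorem}

\begin{corollary}
\label{cor_exact}
Let $N=1$ and $E_N=0$. Suppose that $C_N$ is invertible, and take $\{x\mid\|C_Nx\|\le1\}$ as the cross-section. Then
\[
J^*_\rho\le J^{\sdp}_\rho\le J^*_{\pi\rho/2},\qquad J^*_\rho\le J^{\soc}_\rho\le J^*_{\pi n^{1/4}\rho}.
\]

\begin{proof}
We use the following case of the extended matrix cube theorem \cite{bnr}, \cite[Ch.~7 and 9]{ben}: if $\|c+\sum_iB_iw_i\|\le\beta$ for all $\|w_i\|\le\frac\pi2\sigma_i$, then $(c,0,\sigma,\beta)\in\mathbb K^{\sdp}$. Apply it with $z_0=x_0$, $\alpha_0=0$ and $z_1=0$, and then use Theorem \ref{the_upper}.
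\end{proof}
\end{corollary}

\section{A POSITIVITY ESTIMATE ON THE TORUS}
\label{sec_positive}

In this section, we construct a signed linear functional that is almost nonnegative on every product of two bounded nonnegative functions. Section \ref{sec_lower} shows that it must be almost nonnegative on the slack of any small formulation.

\subsection{The Test Operator}

Fix an integer $r\ge2$. Let $\mathcal B$ be a list of $O(r^2)$ vectors in $\{\pm r^{-1/2}\}^r$ whose coordinates are unbiased and four-wise independent under the uniform distribution \cite{alon}. For uniform $b\in\mathcal B$ and all $\omega\in\Re^r$,
\begin{equation}
\E(b^T\omega)^2=\|\omega\|^2/r,\qquad\E(b^T\omega)^4\le3\|\omega\|^4/r^2.
\label{eq_moments}
\end{equation}
Let $a=(b_1,\dots,b_r)$ consist of independent uniform elements of $\mathcal B$.

Let $\mathbb T$ be the torus $\Re^r/(4r^2\mathbb Z)^r$ with its uniform probability measure, and let $\|\cdot\|_{\mathbb T}$ be the $L^2$ norm. All functions are Borel. We write $P_vf(x)=\E f(x+\sqrt v\,Z)$ for a standard Gaussian vector $Z$. The Laplacian is $\nabla^2$, and $\partial^jf$ is the tensor of $j$-th derivatives, measured in the Frobenius norm.

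For a parameter $t\ge2$, set $\zeta=r^{1/4}/t^2$ and
\begin{align}
\mathcal D_bf(x)&=\tfrac12\big(f(x+\zeta b)+f(x-\zeta b)\big)-f(x)\\
\mathcal L_af&=(t+C_1)f+\sum_{l=1}^r\mathcal D_{b_l}f-\frac{\zeta^2}2\nabla^2f,
\label{eq_operator}
\end{align}
where $C_1$ is the constant of Lemma \ref{lem_compare} below. The operator adds a jump of length $\zeta$ in each direction of $a$, and cancels the energy of these jumps by a negative diffusion.

\subsection{Estimates for Smoothed Functions}

Call $F$ \emph{regular} if $F=P_1f+e^{-t}$ for some $f:\mathbb T\to[0,1]$. The next lemma is the usual level-$j$ consequence of hypercontractivity, which also underlies \cite{fawzi,song}.

\begin{lemma}
\label{lem_derivatives}
If $F$ is regular, then $\|\partial^j\log F\|\le Ct^{j/2}$ pointwise for $1\le j\le4$.

\begin{proof}
Let $\Xi$ be a tensor of unit norm. Differentiating the Gaussian density gives $\langle\Xi,\partial^jF(x)\rangle=\E[f(x+Z)p(Z)]$, where $p$ is a Hermite polynomial of degree $j$ with $\E p^2\le j!$. Gaussian hypercontractivity \cite[Ch.~9 and 11]{odonnell} states that $(\E|p|^t)^{1/t}\le(t-1)^{j/2}(\E p^2)^{1/2}$. By H\"older's inequality and $F\ge e^{-t}$,
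\[
\|\partial^jF\|\le F^{1-1/t}\sqrt{j!}\,t^{j/2}\le e\sqrt{j!}\,t^{j/2}F.
\]
The claim follows from the chain rule, since the Frobenius norm is multiplicative on tensor products.
\end{proof}
\end{lemma}

The following estimate is the central step. Its error is relative to $\E[FG]$, which may be exponentially smaller than $\|F\|_{\mathbb T}\|G\|_{\mathbb T}$. We therefore factor out the geometric mean of $F$ and $G$ before using Fourier analysis. This is in the spirit of Davies' exponential perturbation of heat kernels \cite{davies}.

\begin{lemma}
\label{lem_compare}
There is an absolute constant $C_1\ge0$ with the following property. Let $F$ and $G$ be regular, $U(x,b)=\mathcal D_bF(x)/F(x)$ and $\chi(U)=1-e^{-U}$. Then
\begin{equation}
\E_x\Big[FG\Big(r\,\E_b\chi(U)-\frac{\zeta^2}2\frac{\nabla^2F}F\Big)\Big]\ge-C_1\E_x[FG].
\label{eq_compare}
\end{equation}

\begin{proof}
Put $\Phi=\sqrt{FG}$, $\varphi=\frac12\log(F/G)$ and $\Psi_k=\Phi\varphi^k$ for $k=0,\dots,3$. Then $F=\Phi e^\varphi$ and $|\varphi|\le t$. Lemma \ref{lem_derivatives} and the chain rule give
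\begin{equation}
\|\partial^j\Psi_k\|\le Ct^{k+j/2}\Phi,\qquad j\le4.
\label{eq_psi}
\end{equation}
For fixed $x$, define
\[
Y_x(y)=\Phi(y)\sum_{k=0}^3\frac{(\varphi(y)-\varphi(x))^k}{k!}=\sum_{k=0}^3\mu_k(x)\Psi_k(y),
\]
where $|\mu_k|\le Ct^{3-k}$. The cubic Taylor polynomial of the exponential lies below it on the whole line. Hence
\[
Y_x(y)\le F(y)\Phi(x)/F(x),
\]
and the two sides differ by $O(\|y-x\|^4)$ near $y=x$. It follows that
\begin{align}
V(x,b):=\frac1\Phi\sum_k\mu_k\mathcal D_b\Psi_k&\le U(x,b)\\
\sum_k\mu_k\nabla^2\Psi_k&=\Phi\,\frac{\nabla^2F}F.
\end{align}

We claim that $\chi(U)\ge V-V^2$. If $V\ge-1$, then $\chi(U)\ge\chi(V)\ge V-V^2$. If $V<-1$, then $U\ge-1$ gives $\chi(U)\ge1-e>-2>V-V^2$.

The left side of \eqref{eq_compare} is therefore at least
\begin{equation}
\sum_k\E_x[\Phi\mu_k\mathcal M\Psi_k]-r\,\E_b\Big\|\sum_k\mu_k\mathcal D_b\Psi_k\Big\|_{\mathbb T}^2,
\label{eq_two_terms}
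\end{equation}
where $\mathcal M=r\,\E_b\mathcal D_b-\frac{\zeta^2}2\nabla^2$.

At frequency $\omega$, the operator $\mathcal D_b$ multiplies by $\cos(\zeta b^T\omega)-1$. By \eqref{eq_moments}, $\mathcal M$ multiplies by
\[
r\,\E_b\big[\cos(\zeta b^T\omega)-1+\tfrac12(\zeta b^T\omega)^2\big]\in\Big[0,\frac{\zeta^4\|\omega\|^4}{8r}\Big].
\]
Also $r\,\E_b(\cos(\zeta b^T\omega)-1)^2\le\zeta^4\|\omega\|^4/r$. Since $\zeta^4/r=t^{-8}$, Parseval's identity and \eqref{eq_psi} yield
\begin{align*}
\|\mathcal M\Psi_k\|_{\mathbb T}&\le t^{-8}\|\partial^4\Psi_k\|_{\mathbb T}\le Ct^{k-6}\|\Phi\|_{\mathbb T}\\
r\,\E_b\|\mathcal D_b\Psi_k\|_{\mathbb T}^2&\le t^{-8}\|\partial^2\Psi_k\|_{\mathbb T}^2\le Ct^{2k-6}\|\Phi\|_{\mathbb T}^2.
\end{align*}
Together with $|\mu_k|\le Ct^{3-k}$, these bound both terms of \eqref{eq_two_terms} in absolute value by $C\|\Phi\|_{\mathbb T}^2=C\E_x[FG]$.
\end{proof}
\end{lemma}

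\subsection{Positivity on Products}

\begin{lemma}
\label{lem_positive}
For all $f:\mathbb T\to[0,1]$ and $g:\mathbb T\times\mathcal B^r\to[0,1]$,
\begin{equation}
\E_{c,a}\big[g(c,a)\,(\mathcal L_aP_2f)(c)\big]\ge-C(r+t)e^{-t},
\label{eq_positive}
\end{equation}
where $c$ is uniform on $\mathbb T$ and independent of $a$.

\begin{proof}
Let $F=P_1f+e^{-t}$ and $G_a=P_1g(\cdot,a)+e^{-t}$. The operator $P_1$ is self-adjoint and commutes with $\mathcal L_a$. The self-adjoint operator $\mathcal L_a-(t+C_1)$ annihilates constants. Hence the left side of \eqref{eq_positive} differs from $\E_{x,a}[G_a\mathcal L_aF]$ by at most $3(t+C_1)e^{-t}$.

Fix $x$. Independence of the $b_l$ gives
\[
\E_ae^{-\sum_lU(x,b_l)}=(1-\E_b\chi(U))^r\le e^{-r\E_b\chi(U)}.
\]
By Markov's inequality,
\[
\textstyle\sum_lU(x,b_l)\ge r\,\E_b\chi(U)-t
\]
except with probability $e^{-t}$. On the exceptional event this inequality fails by at most $2r$, because $U\ge-1$ and $\chi\le1$. Since $FG_a\le4$, we obtain
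\begin{multline*}
\E_{x,a}[G_a\mathcal L_aF]\ge-8re^{-t}\\
+\E_x\Big[FG\Big(C_1+r\,\E_b\chi(U)-\frac{\zeta^2}2\frac{\nabla^2F}F\Big)\Big],
\end{multline*}
where $G=\E_aG_a$. This function is regular, so the last expectation is nonnegative by Lemma \ref{lem_compare}.
\end{proof}
\end{lemma}

\section{LOWER BOUND FOR SMALL FORMULATIONS}
\label{sec_lower}

In this section, we build a plant on which a small formulation would contradict Lemma \ref{lem_positive}.

\subsection{Investigated System}
\label{sec_plant}

Let $M=r^8$. List as $\hat b_1,\dots,\hat b_q$ the vectors
\begin{equation}
(b,-h/M)\in\Re^{r+1},\quad b\in\mathcal B,\ h\in\mathbb Z,\ |h|\le2r^3.
\end{equation}
Thus $q=O(r^5)$. Set $\varepsilon=1/(2M)$ and $W=48(q+1)r^5$.

The state is $x=(x',x'')$, where $x'=(v',p'_1,\dots,p'_r)$ and $x''=(v,p_1,\dots,p_r)$, with $v,v'\in\Re^{r+1}$ and $p_l,p'_l\in\Re^2$. So $n=6r+2$. The inputs are $u_{lj}$ for $1\le l\le r$ and $0\le j\le q$, subject to $|u_{lj}|\le1$. With $+$ marking the next state, the dynamics are
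\begin{equation}
\begin{aligned}
x'^+&=0\\
v^+&=\varepsilon v'+\textstyle\sum_{l=1}^r\sum_{j=1}^q\delta_{lj}\,y_{lj}\,\hat b_j\\
p_l^+&=\varepsilon p'_l-W\textstyle\sum_{j=0}^qu_{lj}\,(1,j)^T
\end{aligned}
\label{eq_plant}
\end{equation}
where $y_{lj}=(u_{lj}-u_{l,j-1})/2$ and $|\delta_{lj}|\le\rho$. There are $O(n^6)$ inputs and $O(n^6)$ scalar uncertain parameters.

The stage cost is $\|x''\|^2+\|u\|^2/n_u$ and the terminal cost is $\|x\|^2$. The tube uses the unit ball and $K=0$. The plant is open-loop stable, and all of its coefficients are bounded by a polynomial in $n$.

We now select a family of initial states. Let $\Omega=[-2r^2,2r^2)^r$, which represents $\mathbb T$, and let
\[
\Omega'=\{c\in\Re^r\mid\|c\|_\infty\le2r^2-r\}.
\]
The set $\Omega'$ has measure $(1-\frac1{2r})^r\ge\frac12$ in $\mathbb T$. For $c\in\Omega'$ and $a\in\mathcal B^r$, define
\begin{gather*}
T_a=\textstyle\sum_lb_lb_l^T,\qquad\Gamma_a=5r\|T_a\|,\\
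\hat c=(c,M_c),\qquad M_c=(M^2-\|c\|^2-\Gamma_a)^{1/2}.
\end{gather*}
We have $1\le\|T_a\|\le r$ and $\|c\|^2\le4r^5$. Hence
\begin{equation}
\|\hat c\|^2=M^2-\Gamma_a,\qquad0\le M-M_c\le1.
\label{eq_chat}
\end{equation}
Let $h_l$ be the integer nearest to $b_l^Tc$, with ties rounded up. Then $|h_l|\le2r^3$. Let $j_l$ be the index of $(b_l,-h_l/M)$.

Define $u^*_{lj}=1$ for $j\ge j_l$ and $u^*_{lj}=-1$ for $j<j_l$. Under this input, $y_{lj}$ equals $1$ for $j=j_l$ and $0$ otherwise. The initial state $x_0(c,a)$ is given by
\[
x''=0,\qquad\varepsilon v'=\hat c,\qquad\varepsilon p'_l=W\textstyle\sum_ju^*_{lj}(1,j)^T.
\]

\begin{lemma}
\label{lem_feasible}
For every $N\ge1$, the semidefinite tube program at level $1$ has a feasible point at $x_0(c,a)$ with $z_1=0$, $\alpha_1=M$ and cost at most $M^2+2$. This holds both without a terminal constraint and with the constraint $\|x_N\|\le M$.

\begin{proof}
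Take $z_0=x_0$, $\alpha_0=0$ and $\nu_0=u^*$. For $k\ge1$, take $z_k=0$, $\nu_k=0$ and $\alpha_k=\varepsilon^{k-1}M$.

In the first transition, the offset is $\hat c$ in the $v$ coordinates and zero elsewhere. The $r$ channels $(l,j_l)$ have $\sigma=1$ and the others have $\sigma=0$. Let $\hat T=\sum_l\hat b_{j_l}\hat b_{j_l}^T$. Since $\sum_lh_l^2/M^2\le1$, we have $\|\hat T\|\le2\|T_a\|$. By \eqref{eq_chat},
\[
|\hat b_{j_l}^T\hat c|\le|b_l^Tc-h_l|+|h_l|/M\le1.
\]
Choose $\theta=0$. Choose $\tau=M/(4\|T_a\|)$ on the active channels and $\tau=0$ on the others. In the $v$ coordinates, $H=M(I-X)$ with $X=\hat T/(4\|T_a\|)\preceq I/2$. Using $(I-X)^{-1}\preceq I+2X$, we see that \eqref{eq_lmi} holds with $\gamma=(\|\hat c\|^2+r)/M$. The left side of \eqref{eq_budget} is then
\[
(\|\hat c\|^2+r+4r\|T_a\|)/M\le M.
\]

In later transitions, $\sigma=0$ and $\|A\|=\varepsilon$, so $\theta=\alpha_{k+1}/\varepsilon^2$ and $\tau=\gamma=0$ are valid. The cost is at most $1+M^2/(1-\varepsilon^2)\le M^2+2$.
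\end{proof}
\end{lemma}

\subsection{The Slack of a Safe Formulation}

For $\kappa\ge1$ and $\eta\in\Re^r$, define
\begin{equation}
S(\eta;c,a)=\Gamma_a+\|\eta-c\|^2-\frac2\kappa\sum_{l=1}^r|b_l^T\eta-h_l|.
\label{eq_slack}
\end{equation}
The integers $h_l$ place the kinks of $S$ next to $c$. This makes $S$ nearly invariant under joint translation of $\eta$ and $c$, which is why the torus appears.

\begin{lemma}
\label{lem_products}
Let $\mathbb F$ be a formulation of size at most $m+1$ and width $d$ with two properties:
\begin{enumerate}
\item[(a)] At each of its points, $\|u_0\|_\infty\le1$, and $\|x_1\|^2\le M^2+3$ for all $|\delta_{lj}|\le1/\kappa$.
\item[(b)] It has a point with initial state $x_0(c,a)$ for every $c\in\Omega'$ and $a\in\mathcal B^r$.
\end{enumerate}
Then there are at most $(mr)^{Cd}$ pairs of Borel functions $f_i:\Omega\to[0,1]$ and $g_i:\Omega'\times\mathcal B^r\to[0,r^{10}]$ such that
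\begin{equation}
\Big|S(\eta;c,a)-\sum_if_i(\eta)g_i(c,a)\Big|\le7
\label{eq_approx}
\end{equation}
on $\Omega\times\Omega'\times\mathcal B^r$.

\begin{proof}
For $\eta\in\Omega$, put $\hat\eta=(\eta,M)$ and define the affine function
\[
\ell_\eta(\pi)=M^2+3+\|\hat\eta\|^2-2\varepsilon\hat\eta^Tv'-\frac2\kappa\sum_{l,j}y_{lj}|\hat b_j^T\hat\eta|,
\]
where $v'$ and $y$ are taken at time zero. Choose $\delta_{lj}=\operatorname{sign}(\hat b_j^T\hat\eta)/\kappa$. By (a),
\[
M^2+3\ge\|v^+\|^2\ge2\hat\eta^Tv^+-\|\hat\eta\|^2.
\]
Thus $\ell_\eta\ge0$ on $\mathbb F$.

Let $\pi_{c,a}$ be a point given by (b), with input $u$. We first show that $u$ is close to $u^*$. Property (a) with $\delta=0$ gives $\sum_l\|p_l^+\|^2\le\Gamma_a+3$, so $\|p_l^+\|\le3r$. Since $|u_{lj}|\le1$,
\begin{align*}
(\tfrac12-j_l,\,1)\,p_l^+&=W\textstyle\sum_j(j-j_l+\tfrac12)(u^*_{lj}-u_{lj})\\
&\ge\tfrac W2\textstyle\sum_j|u^*_{lj}-u_{lj}|.
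\end{align*}
Summing over $l$ gives $\|u-u^*\|_1\le6(q+1)r^2/W=1/(8r^3)$.

Now $|\hat b_j^T\hat\eta|\le4r^3$, so replacing $u$ by $u^*$ changes $\ell_\eta(\pi_{c,a})$ by at most $1$. After this replacement, its value is $S+3+(M-M_c)^2$. Therefore
\begin{equation}
|\ell_\eta(\pi_{c,a})-S(\eta;c,a)|\le5.
\label{eq_close}
\end{equation}
In particular, $0\le\ell_\eta(\pi_{c,a})\le5r^2+16r^5+5\le r^{10}$.

Partition $\Omega$ and $\Omega'$ into finitely many Borel cells so that, for each $a$, the function $S$ varies by at most $1$ on each product of cells. This is possible because the $h_l$ take finitely many values and $S$ is otherwise uniformly continuous on these sets. Choose one representative in each cell. Consider the finite matrix $\ell_\eta(\pi_{c,a})$, with rows indexed by the representatives $\eta$ and columns by the pairs $(c,a)$.

By Lemma \ref{lem_factor}, this matrix is a sum of at most $m+1$ nonnegative matrices of rank at most $d+1$. Each has entries at most $r^{10}$. The rows of each lie in a normed space of dimension at most $d+1$, with the maximum norm. By comparison of volumes, at most $(1+2(m+1)r^{10})^{d+1}$ of them approximate all the others within $1/(m+1)$.

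For each chosen row, let $g_i$ be that row and let $f_i$ indicate the rows assigned to it. Extend these functions to be constant on cells. The approximation of rows and the passage to cells each add at most $1$ to the error in \eqref{eq_close}.
\end{proof}
\end{lemma}

\subsection{The Lower Bound}

\begin{theorem}
\label{the_lower}
There is an absolute constant $c_0>0$ such that the following holds for every $r\ge2$. Consider the plant of Section \ref{sec_plant}, with $n=6r+2$ states. Let $\kappa\ge1$, and let $\mathbb F$ be a formulation of size $m$ and width $d$ that satisfies one of these conditions:
\begin{enumerate}
\item[(i)] The horizon $N\ge1$ is arbitrary and there is no terminal constraint. The formulation is safe at level $1/\kappa$, and $J_{\mathbb F}(x_0)\le J_1^{\sdp}(x_0)$ for all $x_0$.
\item[(ii)] The horizon is one and the terminal constraint is $\|x_1\|\le M$. Every point of $\mathbb F$ has $J^*_{1/\kappa}(x_0,u_0)<\infty$, and $\mathbb F$ is feasible at every $x_0$ with $J_1^{\sdp}(x_0)<\infty$.
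\end{enumerate}
Then
\begin{equation}
\kappa\ge\frac{c_0\,n^{1/4}}{(d\log(mn))^4}.
\label{eq_lower}
\end{equation}

\begin{proof}
In case (i), add the constraint $J\le M^2+3$. Since $x_1'=0$, the cost of every trajectory is at least $\|x_1\|^2$. In both cases, the hypotheses and Lemma \ref{lem_feasible} give properties (a) and (b) of Lemma \ref{lem_products}.

Extend each $f_i$ periodically, extend each $g_i$ by zero outside $\Omega'$, and let $\tilde S=\sum_if_ig_i$. Take $t=C_2d\log(mr)$ with a sufficiently large absolute constant $C_2$. Summing Lemma \ref{lem_positive} over the products gives
\begin{equation}
\E_{c,a}\big[(\mathcal L_aP_2\tilde S)(c)\big]\ge-(mr)^{Cd}r^{10}\,C(r+t)e^{-t}\ge-1.
\label{eq_from_below}
\end{equation}
Here and below, the operators act on $\eta$, and the result is evaluated at $\eta=c$.

We next replace $\tilde S$ by $S$, viewed as a function on $\Re^r$. Write $(\mathcal L_aP_2f)(c)=\int f(c+\xi)k_a(\xi)\,d\xi$. The kernel $k_a$ is a combination of Gaussian densities of covariance $2I$, centered at $0$ and $\pm\zeta b_l$, and of the Laplacian of the first one. Since $\zeta^2\le\sqrt r$,
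\[
\textstyle\int|k_a|\le t+C_1+2r+\zeta^2\sqrt r\le C(r+t).
\]
Let $c\in\Omega'$. If $c+\xi\in\Omega$, we use \eqref{eq_approx}. Otherwise $\|\xi\|_\infty\ge r$ and $|S|+|\tilde S|\le C(r^{10}+\|\xi\|^2)$. As $\|\zeta b_l\|_\infty\le1$, Gaussian tails bound this part of the integral by $Ct$. Hence
\begin{equation}
|(\mathcal L_aP_2(S-\tilde S))(c)|\le C(r+t),\qquad c\in\Omega'.
\label{eq_replace}
\end{equation}

It remains to evaluate the operator on \eqref{eq_slack}. On $\|\eta-c\|^2$, the jumps contribute $r\zeta^2$ and the diffusion contributes $-r\zeta^2$. The first two terms of $S$ therefore give exactly $(t+C_1)(\Gamma_a+2r)$.

The matrix Chernoff bound \cite[Thm.~5.1.1]{tropp} states that a sum $T$ of independent positive semidefinite $r\times r$ matrices of norm at most one satisfies $\E\|T\|\le(e-1)\|\E T\|+\log r$. Since $\E T_a=I$, the mean contribution of these two terms is at most $Crt\log r$.

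Now fix $l$ and condition on $c$ and $b_l$. Let $\psi(v)=\E|v+\sqrt2Z_1|$ and $v_l=b_l^Tc-h_l\in[-\frac12,\frac12]$. The operator $P_2$ maps $|b_l^T\eta-h_l|$ to $\psi(b_l^T\eta-h_l)$. We have $|v|\le\psi(v)\le|v|+\sqrt2$, and $\psi''$ and $\psi''''$ are bounded. The terms of \eqref{eq_operator} contribute as follows:
\begin{itemize}
\item The term $(t+C_1)\psi(v_l)$ is nonnegative.
\item The jump along $b_l$ gives at least $\zeta-2$.
\item By Taylor's theorem and \eqref{eq_moments}, the other jumps give on average at least $\frac{r-1}r\frac{\zeta^2}2\psi''(v_l)-C\zeta^4/r$.
\item The diffusion gives $-\frac{\zeta^2}2\psi''(v_l)$.
\end{itemize}
Since $\zeta^4\le r$, their sum is at least $\zeta-C$. Summing over $l$ and using $\kappa\ge1$, we obtain
\begin{equation}
\E_a(\mathcal L_aP_2S)(c)\le Crt\log r-2r\zeta/\kappa,\qquad c\in\Omega'.
\label{eq_from_above}
\end{equation}

The set $\Omega'$ has measure at least $\frac12$, and $\tilde S$ vanishes for $c\notin\Omega'$. Combining \eqref{eq_from_below}, \eqref{eq_replace} and \eqref{eq_from_above} gives $\zeta/\kappa\le Ct\log r$. Thus $\kappa\ge r^{1/4}/(Ct^3\log r)$, which implies \eqref{eq_lower}.
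\end{proof}
\end{theorem}

\begin{remark}
\label{rem_consequences}
For fixed $\epsilon>0$ and bounded width, a factor $\kappa\le n^{1/4-\epsilon}$ requires size $\exp(\Omega(n^{\epsilon/4}))$. Theorem \ref{the_upper}, applied at level $1/\kappa$, shows that polynomial size suffices for $\kappa=2n^{1/4}$.

The bound also holds when $J_1^{\sdp}$ is replaced by any smaller reference cost, such as $J_1^*$. In particular, the exponent in Corollary \ref{cor_exact} is optimal.

With $J_1^*$ as the reference, case (i) extends to the infinite horizon problem considered in \cite{massera}. Indeed, $u^*$ followed by zero inputs costs at most $M^2+1$, and the proof uses only properties (a) and (b).
\end{remark}

\section{CONCLUSION}
\label{sec_conclusion}

We showed that replacing the semidefinite tube program by a polynomial-size SOCP costs a factor $n^{1/4}$ in the uncertainty level in the worst case, up to logarithms. An explicit SOCP attains this factor for every horizon. No choice of tube shape, feedback parameterization or offline design improves the exponent within the formulations of Definition \ref{def_formulation} of bounded width and polynomial size.

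The results concern the size and conservatism of the online problem. They do not compare solver times or address the terminal design needed for closed-loop stability. For $N>1$, the upper bound is relative to the tube of Section \ref{sec_tubes}, and not to the exact min-max problem or to the inequality of \cite{parsi}, which treats the tube error and the uncertainty channels jointly.

The plants in the lower bound have many more uncertain parameters than states. The optimal factor as a function of the number of blocks remains open, as does an upper bound against the formulation of \cite{parsi}.

\end{document}
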